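# A Recall based Framework for Tracking Recurring Linear Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner often faces an environment that switches many times among a few recurring models. For exp-concave losses in dimension $d$, with $k$ switches among $m$ models, exponential time gives regret $\tilde O(md+k)$. Known efficient algorithms relearn the model after each switch and pay $\tilde O(kd)$, and the optimal polynomial-time rate is open. We determine this rate for linear prediction with sub-Gaussian random features and adversarial labels. Our policy, CUSUM-Recall, turns past intervals into change detectors and has regret $\tilde O(md+k\sqrt d)$ without knowing $k$ or $m$. Under the bipartite planted clique conjecture, this is optimal up to logarithmic factors. For adversarial features, we prove unconditionally that learners with $T^{1-\epsilon}\mathrm{poly}(d)$ bits of memory pay $\Omega(kd)$. We also rule out regret $o(kd)$ in polynomial time under a new conjecture, for which we prove a low-degree lower bound.

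## 1 Introduction

In online convex optimization, a learner repeatedly picks a point in $\mathbb R^d$ and then suffers a convex loss. If the losses are exp-concave, as in bounded linear or logistic regression, the regret against the best fixed point over $T$ rounds is $O(d\log T)$ (Hazan, Agarwal, and Kale 2007).

A fixed point is a weak benchmark when the environment changes. Changes are often returns to an earlier state, as when a network alternates among a few traffic patterns. The natural benchmark is then a sequence with $k$ switches that visits only $m\ll k$ points. Two kinds of policies compete with such a sequence: *restarting policies* and *long-term memory policies*.

First, *restarting policies* guarantee small regret on every interval. Follow-the-Leading-History (Hazan and Seshadhri 2009) does so in polynomial time and obtains regret $\tilde O(kd)$. Its pruned version stores only $O(\log T)$ base learners. This guarantee does not improve when models recur.

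Second, *long-term memory policies* pay for learning each model only once. Bousquet and Warmuth (2002) achieved this for finitely many experts. Applied to a fine net of the domain, their method has regret $\tilde O(md+k)$, but its running time is exponential in $d$. Assos, Brahmbhatt, and Hazan (2026), the work closest to ours, proved a conditional separation between the information-theoretic and polynomial-time rates. It holds even for $m=2$ and rank-one quadratic losses on the unit ball. Their efficient upper bound is $\tilde O(kd)$, and they leave the optimal polynomial-time rate open.

In sum, a switch costs $\tilde O(1)$ with unlimited computation and $\tilde O(d)$ with known efficient methods. We study its cost in polynomial time and make three contributions.

1. We give a framework in which many CUSUM statistics jointly determine the decision. Its instance CUSUM-Recall has regret $\tilde O(md+k\sqrt d)$ for random features and adversarial labels. To our knowledge, no earlier efficient policy pays $o(d)$ per switch in this setting with only polylogarithmic dependence on $T$.
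2. We prove a matching lower bound under the bipartite planted clique conjecture. It holds for $m=2$, i.i.d. features and well-specified labels.
3. For adversarial features, we show that restarting is optimal up to logarithmic factors in two senses. The result for small memory is unconditional. The result for polynomial time rests on a conjecture introduced here. Under the standard conjecture alone, our bounds for this case leave a gap between $k\sqrt d$ and $kd$.

The threshold $\sqrt d$ is known from correlation tests for regression (Kong and Valiant 2018). Related tests have been used to cluster regression tasks offline (Kong et al. 2020). In those settings the batches are given and the labels are stochastic. Neither holds here.

Section 2 states the problem, Section 3 gives the framework, and Section 4 specifies the policy. Sections 5 and 6 contain the upper and lower bounds. Proofs are in the appendices.

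## 2 Problem Formulation

### 2.1 Basic Setting

Let $\mathcal X$ be a closed convex subset of the unit ball of $\mathbb R^d$, and let $T\ge2$. In round $t$ the learner picks $x_t\in\mathcal X$. It then observes a feature $a_t$ with $\|a_t\|\le1$ and the loss
$$f_t(x)=\varphi_t(\langle a_t,x\rangle).$$
Each $\varphi_t$ is differentiable and $\gamma$-strongly convex on $[-1,1]$, with $|\varphi_t'|\le1$. Hence $\gamma\le1$ and $f_t$ is $\gamma$-exp-concave.

Let $\mathcal U(k,m)$ be the set of sequences in $\mathcal X^T$ with at most $k$ switches and at most $m$ distinct points, where $0\le k<T$ and $1\le m\le T$. The regret is
$$R_T(k,m)=\max_{u\in\mathcal U(k,m)}\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$
Both the points and the switching times are chosen in hindsight.

### 2.2 Random-Feature Environment

Let $\mathcal F_{t-1}$ be the history just before $a_t$ is drawn, including $x_t$. The adversary chooses the law of $a_t$ from this history, and chooses $\varphi_t$ after seeing $a_t$. We assume that the following hold for a known matrix $\Sigma\succ0$ and a known $\kappa\ge1$.

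**Assumption 1** *(Non-degeneracy).* $\mathbb E[a_ta_t^\top\mid\mathcal F_{t-1}]\succeq\Sigma$.

**Assumption 2** *(Sub-Gaussian Features).* For all $v\in\mathbb R^d$ and $\tau>0$,
$$\mathbb P\big(|\langle a_t,v\rangle|>\tau\kappa\sqrt{v^\top\Sigma v}\ \big|\ \mathcal F_{t-1}\big)\le2e^{-\tau^2/2}.$$

For example, uniform features on $\{\pm d^{-1/2}\}^d$ satisfy both with $\Sigma=I/d$ and $\kappa=1$. Our bounds do not depend on the condition number of $\Sigma$.

In Sections 3–5 we use the coordinates $\Sigma^{1/2}x$ and $\Sigma^{-1/2}a$, so that $\Sigma=I$. Inner products $\langle a_t,x\rangle$ are unchanged. The domain stays inside the unit ball, because Assumption 1 implies $\Sigma\preceq I$.

## 3 Recall based Framework

The framework has two components: a growing collection of detectors and a decision rule.

A *detector* is a pair $(h,\eta)$, where $\eta>0$ is a rate and $h$ is one of the following maps:

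- a *direction* map $h(x)=v$, with $\|v\|=1$;
- a *point* map $h(x)=x-v$, with $v\in\mathcal X$.

Each detector keeps a statistic $c$, which is zero at its creation. At least one point detector is always present.

The *decision rule* finds the unique zero $\tilde x_t$ of an affine map and projects it onto $\mathcal X$:
$$\sum_{\text{detectors}}\eta\,e^{c}\,h(\tilde x_t)=0,\qquad x_t=\Pi_{\mathcal X}(\tilde x_t),\qquad \nu_t=\tilde x_t-x_t.\tag{1}$$
Let $g_t=\nabla f_t(x_t)/\Lambda$ for a scale parameter $\Lambda$. The detectors receive
$$z_t=\begin{cases}g_t,&\langle g_t,\nu_t\rangle\ge0,\\ g_t-\langle g_t,\nu_t\rangle\nu_t/\|\nu_t\|^2,&\text{otherwise},\end{cases}\tag{2}$$
and each one performs the CUSUM update (Page 1954)
$$c\leftarrow\max\big\{0,\ c+\eta\langle z_t,h(x_t)\rangle-\eta^2\|h(x_t)\|^2\big\}.\tag{3}$$

As a statistic grows, rule (1) moves the decision so as to stop its growth. This is the principle of defensive forecasting (Vovk, Takemura, and Shafer 2005). Weighting by the rate follows van Erven and Koolen (2016), and correction (2) follows Cutkosky (2020).

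Choosing the detectors raises two challenges.

(1) *Unknown grouping:* A model is active on an unknown union of intervals. There are too many unions to give each its own detector.

(2) *Weak evidence:* A single interval may be too short to estimate a $d$-dimensional model. Remembering one fitted model per interval is therefore not enough.

## 4 Application of the Framework

### 4.1 Recall Detectors

For $W\subseteq\{1,\dots,T\}$, write $G_W=\sum_{t\in W}z_t$. A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$.

When a dyadic interval $J$ ends, we add the direction of $G_J$ to the collection. This prevents later gradient sums from aligning with $G_J$. Since $\|G_W\|^2$ expands into pairwise inner products, these $O(T)$ directions control all unions at once, which addresses the first challenge. We use $G_J$ only as a test direction, so it need not be an accurate estimate of a model. This addresses the second.

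### 4.2 CUSUM-Recall Policy

Fix $\delta\in(0,1)$ and set
$$M=(2d+4T)\lceil\log_2 4T\rceil,\qquad \ell=\log(8TM/\delta),\qquad \Lambda=\kappa\sqrt{2\ell}.$$
*Adding a map* $h$ means creating the detectors $(h,2^{-i})$ for $2\le i\le\lceil\log_2 4T\rceil$.

> **Algorithm 1: CUSUM-Recall**
>
> Add the directions $\pm e_1,\dots,\pm e_d$ and one arbitrary point of $\mathcal X$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t$ from (1) and compute $z_t$ from (2).
> 2. Update all existing detectors by (3).
> 3. Add the point $x_t$.
> 4. For each dyadic $J$ ending at $t$ with $G_J\ne0$, add the direction $G_J/\|G_J\|$.

The policy is deterministic and creates at most $M$ detectors. A round takes $O((T+d)d\log T)$ arithmetic operations and one projection. The policy does not use $k$, $m$ or $\gamma$.

## 5 Performance Analysis

We analyze single detectors first, then unions of intervals, and then the regret. The first three results are deterministic. They assume that
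$$|\langle z_t,h(x_t)\rangle|\le\|h(x_t)\|\quad\text{for every $t$ and every map $h$ updated in round $t$.}\tag{4}$$
Assumption 2 makes this event likely.

**Proposition 1** *(CUSUM).* Assume (4). Let $h$ be added before an interval $I$ begins, and let $V=\sum_{t\in I}\|h(x_t)\|^2$. Then
$$\sum_{t\in I}\langle z_t,h(x_t)\rangle\le3\sqrt{\ell V}+4\ell.$$
If $h$ is a direction $v$, then also $\langle G_I,v\rangle\le4\sqrt{\ell|I|}$.

**Proposition 2** *(Recall).* Assume (4). Every union $W$ of $q$ disjoint intervals satisfies
$$\|G_W\|^2\le16\,\ell\,|W|\,\big(d+49q\sqrt d\big).$$

The coordinate detectors and the triangle inequality alone would give $qd$ in place of $d+49q\sqrt d$. This is where the policy improves on restarting. Define
$$D=md\lceil\log_2T\rceil+k\sqrt d.$$

**Theorem 1** *(Linearized Regret).* Assume (4). For $u\in\mathcal U(k,m)$, let $S=\sum_t\|x_t-u_t\|^2$. Then
$$\sum_{t=1}^T\langle\nabla f_t(x_t),x_t-u_t\rangle\le\Lambda\big(48\sqrt{\ell DS}+4\ell D\big)+2m.$$

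The curvature of the losses absorbs the dependence on $S$.

**Theorem 2** *(CUSUM-Recall).* Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $k$ and $m$,
$$R_T(k,m)\le\frac{5000\,\kappa^2\ell^2D}{\gamma}=O\!\left(\frac{\kappa^2}{\gamma}\big(md\log T+k\sqrt d\big)\log^2\frac{dT}{\delta}\right).$$

**Remark 1.** For i.i.d. features, $\Sigma$ need not be known. Suppose the assumptions hold with $\Sigma_0=\mathbb E[aa^\top]$. After $O(\kappa^4(d+\log(1/\delta)))$ rounds, the empirical second moment satisfies $\frac12\Sigma_0\preceq\hat\Sigma\preceq\frac32\Sigma_0$ with probability $1-\delta$ (Vershynin 2012, Theorem 5.39). We can then run the policy with $\frac23\hat\Sigma$ and $\sqrt3\kappa$. Each initial round adds at most 2 to the regret.

**Table 1.** Regret rates for constant $\kappa$ and $\gamma$, up to logarithmic factors.

| Resources | Features | Upper bound | Matching lower bound |
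|---|---|---|---|
| Unlimited | Adversarial | $md+k$ (Bousquet and Warmuth) | Information-theoretic |
| Polynomial time | Random | $md+k\sqrt d$ (**Theorem 2**) | **Theorem 3**, bipartite planted clique |
| Small memory | Adversarial | $kd$ (Hazan and Seshadhri) | **Theorem 4**, unconditional |
| Polynomial time | Adversarial | $kd$ (Hazan and Seshadhri) | **Theorem 5**, Conjecture 1 |

## 6 Hardness Results

In this section $\mathcal X$ is the unit ball and
$$f_t(x)=\tfrac14(\langle a_t,x\rangle-y_t)^2,\qquad y_t\in\{\pm1\}.$$
A possibly randomized learner *achieves regret $R$* on a class of environments if $R_T(k,2)\le R$ with probability at least $2/3$ in each of them.

Statements are asymptotic in $d$. Parameters are efficiently computable functions of $d$, with $2\le k\le\mathrm{poly}(d)$. A test *detects* a planted distribution if it accepts that distribution with probability at least $1/2$ and accepts the null distribution with probability $o(1)$.

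### 6.1 Random Features

**Assumption 3** *(Bipartite Planted Clique; Brennan and Bresler 2020).* The null distribution is an $N\times d$ matrix of independent uniform signs. The planted distribution sets a uniformly random $q\times s$ submatrix to $+1$. If $N$ and $d$ are polynomially related, $q=o(\sqrt N)$ and $s=o(\sqrt d)$, then no polynomial-time test detects the planted distribution.

**Theorem 3** *(Random Features).* Let the features be i.i.d. uniform on $\{\pm d^{-1/2}\}^d$.

(a) Under Assumption 3, there is $T=\mathrm{poly}(d)$ for which no polynomial-time learner achieves regret $k\sqrt d/(300\log^3d)$. The same holds for expected regret.

(b) If $m\le k+1$ and $T\ge m\lceil d^2/4\rceil$, every learner has $\mathbb E R_T(k,m)\ge md/256$ in some environment.

**Corollary 1.** Under Assumption 3, the optimal polynomial-time rate in the random-feature environment, with constant $\kappa$ and $\gamma$, is $md+k\sqrt d$ up to logarithmic factors.

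### 6.2 Adversarial Features

We now allow any fixed sequence of features and labels. The first result needs no complexity assumption.

**Theorem 4** *(Memory).* Suppose a learner keeps at most $b$ bits between rounds. It may use unlimited time, fresh randomness and the round index. If $T\ge7(b+1)k^3d^2$, it does not achieve regret $kd/25$.

For $b=T^{1-\epsilon}\mathrm{poly}(d)$, the condition holds at a polynomial horizon. For learners with more memory, we use the following problem.

*Hidden batch problem.* Let $q\to\infty$ with $q\le\mathrm{poly}(d)$, and let $r\to\infty$ with $r\le d^{1/4}$. We observe $N=q^2d$ batches, each with $B=\lfloor d/r\rfloor$ vectors in $\mathbb R^{d+1}$.

- Under the null distribution, all vectors are independent standard Gaussians.
- Under the planted distribution, $w$ is uniform on $\{\pm(d+1)^{-1/2}\}^{d+1}$, and each batch is independently *active* with probability $\rho=q/N$. Vectors in active batches are instead drawn independently from $\mathcal N(0,I-\frac d{d+1}ww^\top)$.

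**Conjecture 1.** No polynomial-time test detects the planted hidden batch distribution.

Spanning the space takes about $r$ active batches, and exhaustive search for them takes $N^{\Omega(r)}$ time. The next result shows that polynomials of degree $\omega(\log d)$ also fail.

**Proposition 3** *(Low Degree).* Uniformly over polynomials $F$ of degree at most $\frac r2\log d$,
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le o(1)\sqrt{\mathrm{Var}_{\rm null}F}.$$

Such bounds are common evidence of hardness, but they do not prove it (Holmgren and Wein 2021).

**Theorem 5** *(Adversarial Features).* Assume Conjecture 1. Let $k\to\infty$, and let $r\to\infty$ with $r\le d^{1/4}$. There is $T=\mathrm{poly}(d)$ for which no polynomial-time learner achieves regret $kd/(500r)$.

**Remark 2.** The function $r$ may grow very slowly. Theorem 5 also covers expected regret, up to an additive 1. To see this, average the decisions of $T^2$ independent copies of the learner, and apply convexity and Chebyshev's inequality.

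## 7 Conclusion

With random features, an efficient learner can reduce the cost of a switch from $d$ to $\sqrt d$ by testing current gradients against past ones. Under the bipartite planted clique conjecture, no further polynomial saving is possible. With adversarial features, small-memory learners gain essentially nothing from recurrence, and Conjecture 1 implies the same for all polynomial-time learners. Deriving this last statement from a standard assumption remains open.

## A Lemma List

**Lemma 1** *(Lower Tail).* If $Y_t\in[0,1]$ is adapted, then with probability at least $1-\delta'$,
$$\sum_tY_t\ge\tfrac12\sum_t\mathbb E[Y_t\mid\mathcal F_{t-1}]-\log(1/\delta').$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\frac12\mathbb E[Y_t\mid\mathcal F_{t-1}]-Y_t)$ is a supermartingale. Apply Markov's inequality. ∎

For the losses of Section 6, define the *gain* of predictions $p_t$ as
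$$\Gamma(p)=\tfrac14\sum_t(2y_tp_t-p_t^2).$$
This is their advantage over predicting zero. The regret against a comparator is its gain minus the learner's gain.

**Lemma 2** *(Gain).* Suppose $y_t\in\{\pm1\}$ has mean $\mu_t$ given the past, $a_t$ and $p_t$. Then $\mathbb E e^{2(\Gamma(p)-\Gamma(\mu))}\le1$. In particular, if $\mu\equiv0$, then $\mathbb P(\Gamma(p)\ge\theta)\le e^{-2\theta}$.

*Proof.* The exponent has increments $(p_t-\mu_t)(y_t-\mu_t)-(p_t-\mu_t)^2/2$. Apply Hoeffding's lemma conditionally in each round. ∎

For odd $n$, a *run with majority $\sigma$* is a uniform string in $\{\pm1\}^n$, multiplied by the sign that makes its majority equal to $\sigma$.

**Lemma 3** *(Runs).* The sum of a run is $\sigma H$, where $H$ is independent of $\sigma$, $\mathbb EH^2=n$ and $\mathbb EH=(1+o(1))\sqrt{2n/\pi}$. If $\sigma$ is uniform, the entries are independent uniform signs.

This follows from symmetry and the central limit theorem.

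**Lemma 4** *(Spiked Wishart; Bandeira, Kunisky, and Wein 2020).* Let $w$ be a random unit vector and $\beta\in(0,1)$. Let $L_n$ be the likelihood ratio of $n$ samples from $\mathcal N(0,I-\beta ww^\top)$, averaged over $w$, against standard Gaussians. Its projection onto polynomials of degree at most $\Delta$ satisfies
$$\|L_n^{\le\Delta}\|^2=\sum_{0\le i\le\Delta/2}\frac{\frac n2(\frac n2+1)\cdots(\frac n2+i-1)}{i!}\,\beta^{2i}\,\mathbb E\langle w,w'\rangle^{2i},$$
where $w'$ is an independent copy of $w$.

## B Proof of Proposition 1

Let $A>0$ be the sum of $\eta e^c$ over point detectors. By (1), $\sum\eta e^ch(x_t)=-A\nu_t$. By (2), $\langle z_t,\nu_t\rangle\ge0$. Hence
$$\sum_{\text{detectors}}\eta e^c\langle z_t,h(x_t)\rangle\le0.\tag{5}$$

For one detector, put $\zeta=\eta\langle z_t,h(x_t)\rangle$. By (4), $|\zeta|\le\eta\|h(x_t)\|\le1/2$. Its updated statistic $c'$ therefore satisfies
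$$e^{c'}\le1+e^ce^{\zeta-\zeta^2}\le1+e^c(1+\zeta).$$
Sum this over the detectors and use (5). Counting new detectors, $\sum e^c$ grows by at most $M$ per round. Thus every statistic is always at most $\log((T+1)M)\le\ell$.

By (3), the statistic at the end of $I$ is at least the sum of its increments over $I$. So for every rate $\eta$ in the grid,
$$\sum_{t\in I}\langle z_t,h(x_t)\rangle\le\ell/\eta+\eta V.$$

*Case 1: $V\le16\ell$.* The rate $1/4$ gives at most $4\ell+\sqrt{\ell V}$. For a direction we have $V=|I|$, and (4) bounds the sum by $|I|\le4\sqrt{\ell|I|}$.

*Case 2: $V>16\ell$.* Since $V\le4T$, the grid contains a rate in $(\frac12\sqrt{\ell/V},\sqrt{\ell/V}]$. This rate gives at most $3\sqrt{\ell V}$, which implies both claims. ∎

## C Proof of Proposition 2

Split each of the $q$ intervals into its maximal dyadic subintervals. An interval $I$ yields at most two of each length, so the square roots of their lengths sum to at most $2\sqrt{|I|}/(1-2^{-1/2})\le7\sqrt{|I|}$. By Cauchy–Schwarz, the resulting partition $\mathcal J$ of $W$ satisfies
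$$\sum_{J\in\mathcal J}\sqrt{|J|}\le7\sqrt{q|W|}.$$

Proposition 1 for the directions $\pm e_i$ gives $\|G_J\|^2\le16\ell d|J|$.

Suppose $J'$ precedes $J$ in $\mathcal J$. Either $G_{J'}=0$, or its direction was added before $J$ began. In both cases,
$$\langle G_J,G_{J'}\rangle\le4\sqrt{\ell|J|}\,\|G_{J'}\|\le16\ell\sqrt{d|J||J'|}.$$
Expanding the square gives
$$\|G_W\|^2\le16\ell d|W|+16\ell\sqrt d\Big(\sum_{J\in\mathcal J}\sqrt{|J|}\Big)^2\le16\ell|W|(d+49q\sqrt d).\qquad∎$$

## D Proof of Theorem 1

The projection in (1) gives $\langle\nu_t,x_t-u_t\rangle\ge0$. Also, $z_t-g_t$ is a nonnegative multiple of $\nu_t$. Thus
$$\langle\nabla f_t(x_t),x_t-u_t\rangle\le\Lambda\langle z_t,x_t-u_t\rangle.\tag{6}$$

Fix one point $w$ of the comparator, used in rounds $t_1<t_2<\cdots$. Divide these rounds into epochs
$$E_0=\{t_1\},\qquad E_i=\{t_j:2^{i-1}<j\le2^i\}\quad(i\ge1).$$
At most $p=\lceil\log_2T\rceil$ epochs with $i\ge1$ are nonempty, and $|E_i|\le2|E_{i-1}|$. Let $S_i=\sum_{t\in E_i}\|x_t-w\|^2$, and let $q_i$ be the number of maximal intervals in $E_i$.

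For a nonempty epoch with $i\ge1$, let $v_i$ be the decision closest to $w$ among those played in $E_{i-1}$. Then
$$|E_i|\,\|v_i-w\|^2\le2S_{i-1},\qquad\sum_{t\in E_i}\|x_t-v_i\|^2\le2S_i+4S_{i-1}.$$
The point $v_i$ was added before $E_i$ began. Apply Proposition 1 to it on each of the $q_i$ intervals, and apply Proposition 2 to $E_i$:
$$\begin{aligned}\sum_{t\in E_i}\langle z_t,x_t-w\rangle&=\sum_{t\in E_i}\langle z_t,x_t-v_i\rangle+\langle G_{E_i},v_i-w\rangle\\&\le3\sqrt{\ell q_i(2S_i+4S_{i-1})}+4\ell q_i+\sqrt{32\ell S_{i-1}(d+49q_i\sqrt d)}.\end{aligned}\tag{7}$$

Let $Q$ be the sum of $q_i$ over all points and all $i\ge1$. The comparator has at most $k+1$ constant segments. For each point, the boundaries between these epochs add at most $p-1$ intervals. Hence $Q\le k+mp$, and so $Q\sqrt d\le D$.

By Cauchy–Schwarz, the sum of (7) over all points and epochs is at most
$$3\sqrt{6\ell QS}+4\ell Q+\sqrt{32\ell S(mpd+49Q\sqrt d)}\le48\sqrt{\ell DS}+4\ell D.$$
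Use (6) on these rounds. At most $m$ rounds lie in the epochs $E_0$, and each contributes at most $|\langle a_t,x_t-u_t\rangle|\le2$. ∎

## E Proof of Theorem 2

*Step 1: Condition (4).* Let $P_t$ be the orthogonal projection onto $\nu_t^\perp$. Then $\langle z_t,h(x_t)\rangle$ equals either $\langle g_t,h(x_t)\rangle$ or $\langle g_t,P_th(x_t)\rangle$. Both $h(x_t)$ and $P_th(x_t)$ are $\mathcal F_{t-1}$-measurable and have norm at most $\|h(x_t)\|$.

Whatever $\varphi_t$ the adversary chooses, $|\langle g_t,v\rangle|\le|\langle a_t,v\rangle|/\Lambda$. By Assumption 2 and a union bound, (4) fails with probability at most $4TMe^{-\ell}=\delta/2$.

*Step 2: Curvature.* Take a $1/T$-net of $\mathcal X$ in the original coordinates, with at most $(3T)^d$ points. Rounding a comparator to the net changes its total loss by at most 1 and keeps it in $\mathcal U(k,m)$. There are at most $(3T)^{md}(mT)^{k+1}$ rounded sequences.

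For each of them, apply Lemma 1 to $Y_t=\langle a_t,x_t-u_t\rangle^2/4$. By Assumption 1, its conditional mean is at least $\|x_t-u_t\|^2/4$. Take a union bound over the sequences and the $T^2$ pairs $(k,m)$. Each of $\log 3T$, $\log mT$ and $\log(2T^2/\delta)$ is at most $\ell$. So with probability at least $1-\delta/2$, all rounded sequences satisfy
$$\sum_t\langle a_t,x_t-u_t\rangle^2\ge S/2-4\ell(md+k+2)\ge S/2-12\ell D.$$

*Step 3: Combination.* Strong convexity gives
$$f_t(x_t)-f_t(u_t)\le\langle\nabla f_t(x_t),x_t-u_t\rangle-\tfrac\gamma2\langle a_t,x_t-u_t\rangle^2.$$
On the events of Steps 1 and 2, Theorem 1 yields
$$R_T(k,m)\le\max_{S\ge0}\Big\{48\Lambda\sqrt{\ell DS}-\frac{\gamma S}4\Big\}+4\Lambda\ell D+2m+6\gamma\ell D+1.$$
The maximum equals $4608\kappa^2\ell^2D/\gamma$. The other terms total at most $15\kappa^2\ell^2D/\gamma$. ∎

## F Proof of Theorem 3

**Part (a).** Set
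$$q=\lfloor k/2\rfloor,\quad N=(qd)^2,\quad s=\lfloor\sqrt d/\log d\rfloor,\quad n=qd^2,\quad \beta=\frac1{\sqrt n\log d},\quad T=Nn.$$
These values meet the conditions of Assumption 3. We turn each row of the matrix into $n$ rounds.

*Step 1: Expanding an entry.* We use a rejection kernel in the style of Brennan, Bresler, and Huleihel (2018). For $\xi\in\{\pm1\}^n$, let $\lambda(\xi)=\prod_t(1+\beta\xi_t)$. This is the density, relative to the uniform law, of the law $\mathbb P_\beta$ of independent signs with mean $\beta$.

Given an entry $\sigma$, draw a uniform $\xi$, and draw a sign that equals $+1$ with probability $\min\{\lambda(\xi),2\}/2$. Repeat until the sign equals $\sigma$, and output $\xi$.

Let $\varepsilon=\mathbb E(\lambda-2)_+$. Since $\log\lambda\le\beta\sum_t\xi_t$, Hoeffding's inequality gives
$$\varepsilon\le\mathbb P_\beta(\lambda>2)\le\exp\Big(-\frac{(\log2-n\beta^2)^2}{2n\beta^2}\Big)=e^{-\Omega(\log^2d)}.$$

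- If $\sigma=+1$, the output has density $\min\{\lambda,2\}/(1-\varepsilon)$. This is within total variation $\varepsilon$ of $\mathbb P_\beta$.
- If $\sigma$ is uniform, the output is within $\varepsilon/2$ of uniform. Indeed, it would be exactly uniform if $\mathbb P(\sigma=1)=(1-\varepsilon)/2$.

The total error over all $Nd$ entries is $o(1)$. This remains true if each loop is stopped after $d$ attempts.

*Step 2: Forming the rounds.* Expand the entries of each row independently, and read the result as $n$ vectors $b_t\in\{\pm1\}^d$. Draw uniform signs $y_t$ and set $a_t=y_tb_t/\sqrt d$. Up to the error of Step 1, all features and labels are independent and uniform under the null distribution.

Under the planted distribution, condition on the planted rows and the planted column set $C$. In planted rows, the $b_t$ are independent with density $\prod_{i\in C}(1+\beta b_i)$. We compare this with the density $1+\beta\sum_{i\in C}b_i$, which is at least $1/2$. Their $\chi^2$-divergence is at most
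$$2\big((1+\beta^2)^s-1-s\beta^2\big)\le2s^2\beta^4.$$
The total KL divergence is therefore at most $2qns^2\beta^4\le2/d$. At a further total variation cost of $o(1)$, we may use the second density.

Let $u=\beta\sqrt d\,\mathbf 1_C$, which has norm at most 1. Put $u_t=u$ in planted rows and $u_t=0$ elsewhere. This comparator belongs to $\mathcal U(k,2)$. The pair $(a_t,y_t)$ now has density $1+y_t\langle a_t,u_t\rangle$. Thus the features are i.i.d. uniform and $\mathbb E[y_t\mid a_t]=\langle a_t,u_t\rangle$, so the learner's guarantee applies.

*Step 3: The test.* Let $K=qns\beta^2=qs/\log^2d$, which tends to infinity. The comparator's gain $\Gamma^*$ is a sum of independent terms, with mean $K/4$ and variance at most $K$. So $\Gamma^*\ge K/8$ with probability $1-o(1)$.

Let $\Gamma$ be the learner's gain, and let $R=k\sqrt d/(300\log^3d)$. If the learner achieves regret $R$, then $\Gamma^*-\Gamma\le R$ with probability at least $2/3$.

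Suppose instead that its expected regret is at most $R$. Lemma 2 gives $\mathbb E(\Gamma-\Gamma^*)_+\le1/2$, so $\mathbb E(\Gamma^*-\Gamma)_+\le R+1/2$. By Markov's inequality, $\Gamma^*-\Gamma\le3R+3/2$ with probability at least $2/3$.

Since $q\ge k/3$, we have $3R+3/2\le K/16$ for large $d$. The test "$\Gamma\ge K/16$" therefore accepts the planted distribution with probability at least $2/3-o(1)$. By Lemma 2, it accepts the null distribution with probability $o(1)$. This contradicts Assumption 3.

**Part (b).** Use $m$ phases of $\lceil d^2/4\rceil$ rounds, extending the last one to time $T$. In each phase, draw $u$ independently and uniformly from $\{\pm1/(2\sqrt d)\}^d$, and give the labels mean $\langle a_t,u\rangle\in[-\frac12,\frac12]$.

Flipping one coordinate of $u$ changes this mean by $1/d$, which costs KL divergence at most $4/(3d^2)$ per round. Before each of the first $\lceil d^2/4\rceil$ rounds of a phase, the total is at most $1/3$. By Pinsker's inequality, each coordinate of $x_t$ then fails to have the sign of $u$ with probability at least $1/4$. The expected excess loss in such a round is
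$$\frac{\mathbb E\|x_t-u\|^2}{4d}\ge\frac1{64d}.$$
In all other rounds it is nonnegative. Summing proves the claim. ∎

## G Proof of Theorem 4

The construction adapts the needle problem of Andoni et al. (2008). Let $q=\lfloor k/2\rfloor$ and $N=50q^2(b+1)$, and let $n$ be the smallest odd integer that is at least $d/2$.

A *block* with pattern $\sigma\in\{\pm1\}^d$ presents each feature $e_i$ for $n$ rounds, with labels forming an independent run with majority $\sigma_i$. The sequence has $q$ groups of $N$ blocks. Its length $qNdn$ is at most $T$, and we pad it with zero features.

Draw a uniform pattern $\sigma^*$. In each group, one block at an independent uniform position has pattern $\sigma^*$. All other patterns are independent and uniform. In the *null* sequence, every pattern is independent and uniform.

*Comparator.* It plays $\sigma^*/\sqrt d$ on the $q$ selected blocks and $0$ elsewhere. By Lemma 3, each selected run contributes gain $(2H/\sqrt d-n/d)/4$. These terms are independent, have bounded variance, and have mean tending to $1/(2\sqrt\pi)-1/8>1/7$. So the total gain is at least $qd/7$ with probability $1-o(1)$.

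*Learner.* Let $Z_j$ consist of the learner's memory after group $j$ and one flag. The flag records whether its gain in some group so far exceeded $\log(10q)$. On the null sequence, Lemmas 2 and 3 show that the flag is ever raised with probability at most $1/100$.

Let $\mu_j$ be the null law of $Z_j$, and let $\varepsilon=\sqrt{(b+1)/(2N)}$. We claim that $(Z_j,\sigma^*)$ is within total variation $j\varepsilon$ of $\mu_j\otimes\mathrm{Unif}$. This holds for $j=0$. By data processing, it suffices to bound the error of one group when $(Z_{j-1},\sigma^*)$ has exactly the law $\mu_{j-1}\otimes\mathrm{Unif}$.

In that case the group's patterns $\sigma^1,\dots,\sigma^N$ are i.i.d. uniform. They are independent of $Z_{j-1}$ and of the selected position $J$. Hence $Z_j\sim\mu_j$, the position $J$ is independent of $(Z_j,\sigma^1,\dots,\sigma^N)$, and $\sigma^*=\sigma^J$. The mutual information satisfies
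$$I(Z_j;\sigma^*)\le I(Z_j;\sigma^J\mid J)=\frac1N\sum_{i=1}^NI(Z_j;\sigma^i)\le\frac{b+1}N.$$
Pinsker's inequality proves the claim.

Since $q\varepsilon=1/10$, the flag stays down with probability at least $0.89$. With probability at least $0.89-o(1)$, the regret is then at least $qd/7-q\log(10q)$, which exceeds $kd/25$ for large $d$. By averaging, the same holds for some fixed sequence. ∎

## H Proof of Proposition 3

Let $L_{w,j}$ be the likelihood ratio of batch $j$ when it is active with direction $w$. The full likelihood ratio $L$ satisfies
$$L-1=\sum_{\emptyset\ne A\subseteq\{1,\dots,N\}}\rho^{|A|}\,\mathbb E_w\prod_{j\in A}(L_{w,j}-1).$$
The expectation indexed by $A$ is the projection of $\mathbb E_w\prod_{j\in A}L_{w,j}$ onto the Hermite polynomials that involve exactly the batches in $A$. These terms remain orthogonal after truncation to degree $\Delta=\frac r2\log d$. Since $N\rho^2=1/d$,
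$$\|(L-1)^{\le\Delta}\|^2\le\sum_{j\ge1}d^{-j}\,\|L_{jB}^{\le\Delta}\|^2.$$

Comparison with Gaussian moments gives $\mathbb E\langle w,w'\rangle^{2i}\le2^ii!/d^i$. For large $d$ we have $\Delta\le B$. So the $i$-th term in Lemma 4, with $n=jB$, is at most
$$\Big(\frac{jB+2i}d\Big)^i\le\Big(\frac{2j}r\Big)^i\le e^{j\Delta/r}=d^{j/2}.$$
It follows that
$$\|(L-1)^{\le\Delta}\|^2\le\frac{\Delta+1}{\sqrt d-1}=o(1).$$
Cauchy–Schwarz completes the proof. ∎

## I Proof of Theorem 5

We ask the learner to predict one coordinate from the others. Buhai, Ding, and Tiegel (2024) and Kelner et al. (2024) use negative spikes in this way for sparse regression.

Let $q=\lfloor k/4\rfloor$, let $n$ be the smallest odd integer that is at least $d^2/4$, and let $T=NBn$. Process the batches in order. For each vector $\xi=(\xi_0,\dots,\xi_d)$, present the feature
$$a=\frac{(\xi_1,\dots,\xi_d)}{2\sqrt d}$$
for $n$ rounds. The labels form an independent run with majority $\operatorname{sign}\xi_0$.

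If some feature has norm above 1, the test rejects. All covariances are at most $I$, so this has probability at most $NBe^{-\Omega(d)}=o(1)$.

Under the null distribution, the labels are independent uniform signs given all the features. By Lemma 2, the learner's gain reaches $kd/(500r)$ with probability $o(1)$.

Under the planted distribution, there are between $q/2$ and $2q$ active batches with probability $1-o(1)$. Define a unit vector $u$ by $u_i=-w_i/(w_0\sqrt d)$ for $1\le i\le d$. The comparator plays $u$ on active batches and $0$ elsewhere, so it belongs to $\mathcal U(k,2)$.

For an active vector, put
$$P=2d\langle a,u\rangle=\xi_0-\zeta,\qquad\zeta=\langle\xi,w\rangle/w_0.$$
Given $w$, the pair $(\xi_0,\zeta)$ is centered Gaussian, with
$$\mathrm{Var}\,\zeta=1,\qquad\mathrm{Var}\,\xi_0\to1,\qquad\mathrm{Cov}(\xi_0,\zeta)=\frac1{d+1}.$$
Thus $\mathbb EP^2\to2$ and $\mathbb E[P\operatorname{sign}\xi_0]\to\sqrt{2/\pi}$.

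The comparator's gain on this run is
$$\frac{HP\operatorname{sign}\xi_0}{4d}-\frac{nP^2}{16d^2}.$$
By Lemma 3, its variance is bounded and its mean tends to $\frac1{4\pi}-\frac1{32}>\frac1{25}$. Runs are independent given $w$ and the active set. By Chebyshev's inequality, the total gain is at least $qB/60\ge kd/(250r)$ with probability $1-o(1)$.

A learner that achieves regret $kd/(500r)$ therefore gains at least $kd/(500r)$ with probability at least $2/3-o(1)$. Testing its gain against this threshold detects the planted distribution, which contradicts Conjecture 1. ∎
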